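# FedAvg(LoRA) on Convex Client Losses Takes $\Theta(\epsilon^{-5})$ Rounds with the Best Stepsize Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAvg(LoRA) takes local gradient steps on two low-rank factors and averages each factor at the server. For smooth losses with bounded gradient heterogeneity, recent work shows that it needs $\Theta(\epsilon^{-6})$ rounds to make the factor gradient smaller than $\epsilon$, and that tuning the stepsizes does not help. We determine how this complexity depends on the curvature of the client losses, under full participation and exact gradients. If every client loss is $\rho$-weakly convex in the weights, the complexity with $K\ge2$ local steps and stepsizes $K\eta_t\le1$ is $\Theta(\epsilon^{-5}+\sqrt\rho\,\epsilon^{-6})$, with constants independent of $K$ and $\rho$. The upper bound needs only one stepsize drop, triggered when the server iterate stalls. The lower bound holds for every such stepsize sequence, and also under exact aggregation. For convex clients, the best schedule therefore takes $\Theta(\epsilon^{-5})$ rounds, while we show that the best constant stepsize still takes $\Theta(\epsilon^{-6})$. The $\epsilon^{-5}$ barrier comes from the rank constraint, which lets convex losses create the obstacles that block local training. Finally, a method with server momentum and no local steps takes $\tilde O(\epsilon^{-3}+\sqrt\rho\,\epsilon^{-4})$ rounds, improving the known $O(\epsilon^{-4})$ guarantee for nearly convex losses.

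## 1 Introduction

LoRA (Hu et al., 2022) writes a weight update as a product $BA$ of two thin matrices. Its standard federated version, FedAvg(LoRA), applies FedAvg (McMahan et al., 2017) to the pair $(B,A)$. It stores nothing on the clients between rounds and transmits only the factors.

The factors need not stay bounded, and client drift grows with them. Anonymous (2027) quantified this effect. FedAvg(LoRA) with $K\ge2$ local steps needs $\Theta(\epsilon^{-6})$ rounds in the worst case, whereas $O(\epsilon^{-4})$ iterations suffice for centralized LoRA (Wang et al., 2026). Their lower bound covers every stepsize sequence in $(0,1]$, so they add client control variates to recover the centralized rate.

Their hard instance has strongly nonconvex client losses, which oscillate $\Theta(\epsilon^{-2})$ times along the trajectory. It therefore mixes the cost of a difficult loss with the cost of training low-rank factors locally. We ask: *how much of the slowdown remains when the client losses are convex or nearly convex, and can the stepsize schedule then remove it?*

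A schedule removes part of it. For convex clients, the drift can be measured as an error in objective value, where it enters quadratically. This permits a stepsize larger by a factor $1/\epsilon$ until progress stalls. A short phase with a small stepsize then makes the gradient small.

No schedule removes the rest. The set of rank-one matrices is curved, and a convex function can vanish identically on part of it. Adding such a function makes a mildly oscillating loss convex without changing the LoRA trajectory. In this way the rank constraint supplies negative curvature of order $\epsilon^2$. Indeed, our rate can be written as $\sqrt{\rho+\epsilon^2}\,\epsilon^{-6}$.

**Contributions.** We assume full participation, exact gradients, smooth client losses with bounded heterogeneity, and a global loss that is bounded below. Stationarity is measured in factor space.

- **Upper bound.** For $\rho$-weakly convex clients, a deterministic rule with one stepsize drop takes $O(\epsilon^{-5}+\sqrt\rho\,\epsilon^{-6})$ rounds, with no assumption on the factor norms along the run.
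- **Matching lower bound.** For $K\ge2$, every stepsize sequence with $K\eta_t$ bounded needs this many rounds on a two-client rank-one instance. FedEx-LoRA and balanced SVD aggregation obey the same bound.
- **A polynomial gain from scheduling.** On one convex instance, every constant stepsize in the same range needs $\Omega(\epsilon^{-6})$ rounds.
- **Going below $\epsilon^{-4}$.** An accelerated prox-linear method without local steps takes $\tilde O(\epsilon^{-3}+\sqrt\rho\,\epsilon^{-4})$ rounds with messages of the same size.

**Table 1:** Worst-case communication rounds. The first two rows take $K\ge2$ and $K\eta_t\le1$. Rates marked † were obtained by Anonymous (2027).

| Method | Convex | $\rho$-weakly convex | Only smooth |
|---|---|---|---|
| FedAvg(LoRA), best constant stepsize | $\Theta(\epsilon^{-6})$ | $\Theta(\epsilon^{-6})$ | $\Theta(\epsilon^{-6})$† |
| FedAvg(LoRA), best schedule | $\Theta(\epsilon^{-5})$ | $\Theta(\epsilon^{-5}+\sqrt\rho\,\epsilon^{-6})$ | $\Theta(\epsilon^{-6})$† |
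| Other methods, upper bound | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-3}+\sqrt\rho\,\epsilon^{-4})$ | $O(\epsilon^{-4})$† |

## 2 Related Work

**Federated LoRA.** Many methods address the mismatch between averaging factors and averaging products. Sun et al. (2024) freeze one factor, and FedEx-LoRA adds the mismatch to the frozen weights (Singhal et al., 2025). Peng et al. (2026) bound the progress of a single round of averaged low-rank updates. Our lower bounds persist when the mismatch is removed exactly.

**Federated LoRA convergence theory.** Mu & Klabjan (2025) and Wang et al. (2026) analyze centralized LoRA without bounded factors. The closest work is Anonymous (2027), whose $\Theta(\epsilon^{-6})$ rate is the case of constant $\rho>0$ in our result. We use their elementary estimates and three ideas from their lower bound: mirror-image clients, a coupling with a small plateau, and counting progress through slow intervals. Our construction adds the convexification by the rank constraint and a logistic coupling that works uniformly in $K$.

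**Federated optimization.** For globally smooth objectives, rates for FedAvg are given by Koloskova et al. (2020), Woodworth et al. (2020), Glasgow et al. (2022), and Patel et al. (2026). Our one-round inequality adapts the perturbed convexity argument of Karimireddy et al. (2020). Li et al. (2020) show that exact convergence can require stepsize decay, and Lim et al. (2025) interpret drift as an ascent on the variance of the client gradients. These analyses do not cover LoRA, whose factorized objective is generally neither convex nor globally smooth.

**Weakly convex optimization.** We use the Moreau envelope as a potential, following Davis & Drusvyatskiy (2019); Yuan & Li (2022) apply it to FedProx. Pesme et al. (2020) use the distance traveled to decide when to lower an SGD stepsize. Section 5 combines the prox-linear method with acceleration, as in Drusvyatskiy & Paquette (2019); see also Carmon et al. (2018). The new part of that section is the resulting rate for unbounded LoRA factors.

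## 3 Problem Setup

**Federated objective.** Client $i\in[N]$ has a loss $F_i:\mathbb R^{m\times n}\to\mathbb R$ and a weight $p_i\ge p_{\min}>0$, with $\sum_ip_i=1$. Let $F=\sum_ip_iF_i$. All matrix norms are Frobenius norms.

**LoRA parameterization.** For $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$, put $V=[B;A^\top]$, $X_V=BA$, $J_i(V)=F_i(X_V)$, and $J(V)=F(X_V)$. A point is $\epsilon$-stationary if $\|\nabla J(V)\|\le\epsilon$. As in Anonymous (2027), we count rounds until some server iterate is $\epsilon$-stationary.

**Assumption 3.1 (Weight-space smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, where $L\ge1$.

**Assumption 3.2 (Lower-bounded global objective).** $F\ge F_\star$, and $J(V^0)-F_\star\le\Delta_0$.

**Assumption 3.3 (Bounded gradient heterogeneity).** $\sum_ip_i\|\nabla F_i(X)-\nabla F(X)\|^2\le\zeta^2$ for all $X$.

**Assumption 3.4 (Weak convexity).** For some $\rho\in[0,L]$, each $F_i(X)+\frac\rho2\|X\|^2$ is convex.

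The first three assumptions are those of Anonymous (2027). The fourth always holds with $\rho=L$. It holds with $\rho=0$ when, for example, LoRA adapts a linear output layer under cross-entropy loss.

**FedAvg(LoRA).** In round $t$, every client starts at $V^t_{i,0}=V^t$ and computes
$$V^t_{i,e+1}=V^t_{i,e}-\eta_t\nabla J_i(V^t_{i,e}),\qquad 0\le e<K.$$
The server sets $V^{t+1}=\sum_ip_iV^t_{i,K}$. We call $\gamma_t=K\eta_t$ the *round stepsize*.

## 4 Convergence of FedAvg(LoRA)

### 4.1 Upper Bound

The following rule changes only the stepsize and reads only the server iterates.

> **Algorithm 1: FedAvg(LoRA) with one stepsize drop**
>
> **Require:** round stepsizes $\gamma_{\rm hi}\ge\gamma_{\rm lo}$, epoch duration $\tau$, stall radius $b$.
>
> 1. Run an epoch of $\tau/\gamma_{\rm hi}$ rounds with $\eta=\gamma_{\rm hi}/K$.
> 2. If some server iterate produced in this epoch is farther than $b$ from the epoch's starting point, return to step 1.
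> 3. Run a final epoch of $\tau/\gamma_{\rm lo}$ rounds with $\eta=\gamma_{\rm lo}/K$.

**Theorem 4.1 (Upper bound).** *Suppose Assumptions 3.1–3.4 hold, $K\ge1$, and $0<\epsilon\le1$. There are parameters*
$$\tau\asymp\frac{1}{1+\rho\epsilon^{-2}},\qquad \gamma_{\rm hi}\asymp\epsilon^3\sqrt\tau,\qquad\gamma_{\rm lo}\asymp\epsilon^4,\qquad b\asymp\tau\epsilon,$$
*with $\gamma_{\rm hi}\le1$, for which Algorithm 1 stops within*
$$O\big(\epsilon^{-5}+\sqrt\rho\,\epsilon^{-6}\big)$$
*rounds and its final epoch contains an $\epsilon$-stationary iterate. The hidden constants depend only on $L,\zeta,p_{\min},\Delta_0,\|V^0\|$. The parameters depend only on these quantities, $\rho$, and $\epsilon$.*

**Proof idea.** The factors may reach norm $R\asymp1/\epsilon$, where the smoothness of $J_i$ is of order $R^2$ and the heterogeneity is of order $R$. Drift then perturbs the gradient by about $\gamma R^3$. Making this smaller than $\epsilon$ forces $\gamma\lesssim\epsilon^4$, which gives the $\epsilon^{-6}$ rate.

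The negative curvature of $J_i$, however, is only of order $1+\rho R^2\asymp1/\tau$. Drift perturbs objective values by about $\gamma^2R^4$, and the Moreau envelope tolerates an error of $\tau\epsilon^2$. This allows $\gamma\asymp\epsilon^3\sqrt\tau$. A stall certifies that the iterate is close to its proximal point, so the small stepsize is needed for only one epoch. Appendix B contains the proof.

### 4.2 Lower Bound

Call an instance *normalized* if it has rank one, two clients of weight $1/2$, initialization $B^0=(A^0)^\top=e_1$, and satisfies Assumptions 3.1–3.3 with $L=\zeta=\Delta_0=1$.

**Theorem 4.2 (Matching lower bound).** *For every $\Gamma\ge1$ there are $c,\epsilon_0>0$ with the following property. For each $\rho\in[0,1]$ and $\epsilon\le\epsilon_0$, there is a normalized instance on $\mathbb R^{3\times3}$ satisfying Assumption 3.4 such that, for every $K\ge2$ and every sequence with $0<K\eta_t\le\Gamma$,*
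$$\|\nabla J(V^t)\|>\epsilon\qquad\text{for all }t<c\big(\epsilon^{-5}+\sqrt\rho\,\epsilon^{-6}\big).$$

One instance defeats all sequences. The bound thus covers adaptive rules, randomized rules, and rules that know the losses in advance. With $\Gamma=1$ it matches Theorem 4.1 uniformly in $K$. With $\Gamma=K$ it covers all $\eta_t\in(0,1]$.

**Proof idea.** On symmetric $2\times2$ matrices, $-\lambda_{\min}$ is convex and vanishes at every $vv^\top$. When $\|v\|\asymp1/\epsilon$, its curvature in the direction that rotates $v$ is of order $\epsilon^2$. We use this curvature to compensate for ripples in the angle of $v$.

The global loss first stretches $v$ to length about $1/\epsilon$ and then rotates it. The clients have opposite logistic losses in a third coordinate. The ripples vanish at server iterates, but local steps move the third coordinate and switch them on. On a constant fraction of the arc they push $v$ backward unless $\gamma\lesssim\epsilon^4/\sqrt{\rho+\epsilon^2}$. Appendix C gives the construction.

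### 4.3 Constant Stepsizes and Exact Aggregation

**Theorem 4.3 (Constant stepsizes).** *For every $\Gamma\ge1$ there are $c,C,\epsilon_0>0$ with the following property. For each $\epsilon\le\epsilon_0$, there is a normalized instance on $\mathbb R^{2\times2}$ with convex clients such that, for every $K\ge2$:*

1. *if $C\epsilon^4\le K\eta_t\le\Gamma$ for all $t$, no server iterate is $\epsilon$-stationary;*
2. *if $0<K\eta_t\le C\epsilon^4$ for all $t$, no server iterate with $t<c\epsilon^{-6}$ is $\epsilon$-stationary.*

Hence even a constant stepsize tuned to the instance needs $\Omega(\epsilon^{-6})$ rounds. This matches the constant-stepsize guarantee of Anonymous (2027, Theorem 4.1), and Algorithm 1 is faster by a factor of order $1/\epsilon$.

**Corollary 4.4 (Other aggregation rules).** *Theorems 4.2 and 4.3 remain true under either of the following server rules:*

- *average the factors to get $\bar B,\bar A$, and add $\sum_ip_iB_iA_i-\bar B\bar A$ to the frozen weights (FedEx-LoRA);*
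- *take a best rank-one approximation of $\sum_ip_iB_iA_i$ and split it into factors of equal norm.*

Both results are proved in Appendix D.

## 5 Server Acceleration

Small negative curvature also allows acceleration if local steps are given up.

### 5.1 Method

For a displacement $D=[D_B;D_A^\top]$, put $\mathcal L_VD=D_BA+BD_A$ and
$$Q_V(D)=F(X_V+\mathcal L_VD)+\frac{\|D\|^2}{2\tau}.$$
One round computes $\nabla Q_V(D)$. The server sends $D$, and client $i$ returns $G_iA^\top$ and $B^\top G_i$, where $G_i=\nabla F_i(X_V+\mathcal L_VD)$. The messages have the size of the factors, and the update at which $F_i$ is evaluated has rank at most $2r$.

Given a tolerance $\alpha$, the server runs Nesterov's method to find $D$ with $Q_V(D)\le Q_V(0)$ and $\|\nabla Q_V(D)\|\le\alpha$. It replaces $V$ by $V+D$. It stops if $\|D\|\le\tau\alpha$, and otherwise repeats.

### 5.2 Convergence

**Theorem 5.1.** *Suppose Assumptions 3.1, 3.2, and 3.4 hold and $0<\epsilon\le1/2$. For suitable $\alpha$ and $\tau$, this method returns an $\epsilon$-stationary point $V$ with $J(V)\le J(V^0)$ within $O\big((\epsilon^{-3}+\sqrt\rho\,\epsilon^{-4})\log(1/\epsilon)\big)$ rounds. The constant depends only on $L,\Delta_0,\|V^0\|$.*

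For convex losses this improves the $O(\epsilon^{-4})$ guarantees for FedStabLoRA (Anonymous, 2027) and centralized LoRA gradient descent (Wang et al., 2026). We do not claim that it is optimal. The proof is in Appendix E.

## 6 Conclusion

With full participation, exact gradients, and bounded round stepsizes, FedAvg(LoRA) with multiple local steps has complexity $\Theta(\epsilon^{-5}+\sqrt\rho\,\epsilon^{-6})$ on $\rho$-weakly convex clients. For convex clients, one stepsize drop gives a polynomial gain, and no schedule in this class reaches the centralized $\epsilon^{-4}$ rate. These are worst-case statements about factor-space stationarity. Our hard instances start from balanced factors; we have not proved the lower bounds for $B^0=0$. Stochastic gradients and partial participation also remain open.

## A Technical Preliminaries

The following bounds follow from smoothness, the chain rule, and the variance identity. They appear in Appendices A and B of Anonymous (2027).
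$$\|\nabla F(X)\|^2\le2L(F(X)-F_\star),\qquad\|\nabla F_i(X)\|\le\|\nabla F(X)\|+\zeta/\sqrt{p_{\min}},\tag{1}$$
$$\|X_U-X_V\|\le\tfrac12(\|U\|+\|V\|)\|U-V\|,\qquad\|\nabla J_i(V)\|\le\|V\|\,\|\nabla F_i(X_V)\|,\tag{2}$$
$$\|\nabla J_i(U)-\nabla J_i(V)\|\le\|\nabla F_i(X_V)\|\,\|U-V\|+L\|U\|\,\|X_U-X_V\|,\tag{3}$$
$$\textstyle\sum_ip_i\|\nabla J_i(V)\|^2\le\|\nabla J(V)\|^2+\zeta^2\|V\|^2.\tag{4}$$

**Lemma A.1 (Negative curvature in factor space).** *Under Assumption 3.4, if $\|U\|,\|W\|\le2R$ and $\|\nabla F_i(X_W)\|\le G$, then*
$$J_i(U)\ge J_i(W)+\langle\nabla J_i(W),U-W\rangle-\tfrac\nu2\|U-W\|^2,\qquad\nu:=G+4\rho R^2.$$

*Proof.* Weak convexity gives
$$J_i(U)\ge J_i(W)+\langle\nabla F_i(X_W),X_U-X_W\rangle-\tfrac\rho2\|X_U-X_W\|^2.$$
With $D=U-W$, we have $X_U-X_W=\mathcal L_WD+X_D$. The first term contributes $\langle\nabla J_i(W),D\rangle$. By (2), $\|X_D\|\le\|D\|^2/2$ and $\|X_U-X_W\|\le2R\|D\|$. ∎

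## B Proof of the Upper Bound

Let $\alpha=\epsilon/C_*$, where $C_*\ge1$ is an absolute constant fixed at the end. Define
$$\bar\Delta=\Delta_0+2,\qquad G=\sqrt{2L\bar\Delta}+\zeta/\sqrt{p_{\min}}+L,$$
$$R=\|V^0\|+360\Delta_0/\alpha+180\big(\sqrt{\bar\Delta}+1\big)/\alpha,\qquad\nu=G+4\rho R^2,\qquad\tau=\frac1{4\nu}\le\frac14.$$
By (1)–(3), there is $\Lambda\asymp R^2$ such that every $\nabla J_i$ is $\Lambda$-Lipschitz on the ball $\mathcal B=\{\|V\|\le2R\}$. We take $\Lambda\ge\max\{\nu,GR^2\}$. Call $V$ *admissible* if $\|V\|\le R$ and $J(V)-F_\star\le\bar\Delta$. Put
$$E(\gamma)=20\gamma^2\Lambda R^2\zeta^2.$$

### B.1 One-Round Bounds

**Lemma B.1.** *Let a round with $\gamma\Lambda\le1/100$ take an admissible $V$ to $V^+$. Then $V^+\in\mathcal B$, and for every $U\in\mathcal B$,*
$$\|V^+-U\|^2\le(1+2\gamma\nu)\|V-U\|^2-2\gamma\big(J(V^+)-J(U)\big)-\tfrac12\|V^+-V\|^2+\gamma E(\gamma).\tag{5}$$
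*Moreover,*
$$J(V^+)\le J(V)-\tfrac\gamma4\big(\|\nabla J(V)\|^2-\Lambda E(\gamma)\big).\tag{6}$$

*Proof.* **Step 1: bound the local trajectories.** While the local iterates lie in $\mathcal B$,
$$\|V_{i,e+1}-V\|\le(1+\eta\Lambda)\|V_{i,e}-V\|+\eta\|\nabla J_i(V)\|.$$
Induction gives $\|V_{i,e}-V\|\le2\gamma\|\nabla J_i(V)\|\le2\gamma GR\le R$. So they stay in $\mathcal B$, as does $V^+$. By (2), their products are within $4\gamma GR^2\le1$ of $X_V$. Thus $\|\nabla F_i\|\le G$ at every local iterate of client $i$.

Let $\mathbb E$ average over $(i,e)$, $0\le e<K$, with weights $p_i/K$. Put $g=\mathbb E\nabla J_i(V_{i,e})$ and $d^2=\mathbb E\|V_{i,e}-V\|^2$. Then $V^+=V-\gamma g$, and (4) gives
$$\|g-\nabla J(V)\|\le\Lambda d,\qquad d^2\le4\gamma^2\big(\|\nabla J(V)\|^2+\zeta^2R^2\big).$$
Smoothness gives $J(V^+)\le J(V)-\frac\gamma2\|\nabla J(V)\|^2+\frac\gamma2\|g-\nabla J(V)\|^2$, and (6) follows. Substituting $\gamma^2\|\nabla J(V)\|^2\le2\|V^+-V\|^2+2\gamma^2\Lambda^2d^2$ into the bound on $d^2$ also gives
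$$d^2\le9\|V^+-V\|^2+5\gamma^2\zeta^2R^2.\tag{7}$$

**Step 2: compare objective values.** At $W=V_{i,e}$, apply smoothness toward $V^+$ and Lemma A.1 toward $U$:
$$\langle\nabla J_i(W),V^+-U\rangle\ge J_i(V^+)-J_i(U)-\tfrac\Lambda2\|V^+-W\|^2-\tfrac\nu2\|U-W\|^2.$$
Averaging and using $\nu\le\Lambda$,
$$\langle g,V^+-U\rangle\ge J(V^+)-J(U)-\Lambda\|V^+-V\|^2-\nu\|U-V\|^2-2\Lambda d^2.$$
Insert this and (7) into the identity
$$\|V^+-U\|^2=\|V-U\|^2-2\gamma\langle g,V^+-U\rangle-\|V^+-V\|^2.$$
The coefficient of $\|V^+-V\|^2$ becomes $-1+38\gamma\Lambda\le-\frac12$, which proves (5). ∎

**Parameter selection.** We have $R\asymp1/\alpha$, $\Lambda\asymp\alpha^{-2}$, and $\tau\gtrsim\alpha^2$. Hence we can choose $\gamma_{\rm hi}\asymp\alpha^3\sqrt\tau$ and $\gamma_{\rm lo}\asymp\alpha^4$, with $\gamma_{\rm lo}\le\gamma_{\rm hi}$, so that
$$\gamma_{\rm hi}\Lambda\le\tfrac1{100},\qquad E(\gamma_{\rm hi})\le\min\{\tau\alpha^2,1/\Lambda\},\qquad\Lambda E(\gamma_{\rm lo})\le\alpha^2.\tag{8}$$
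Both stepsizes are at most $\tau/25$. After decreasing them by bounded factors, both epoch lengths are even integers. Set $b=180\tau\alpha$.

### B.2 Envelope Descent and Movement

Define
$$P(V)=\min_{U\in\mathcal B}\Big\{J(U)+\frac{\|U-V\|^2}{2\tau}\Big\}\ge F_\star.$$
Let $U^t$ be a minimizer for $V^t$, and put $q_t=\|V^t-U^t\|$. Minimality says
$$J(W)-J(U^t)\ge\frac{q_t^2-\|W-V^t\|^2}{2\tau}\qquad(W\in\mathcal B).\tag{9}$$

**Lemma B.2.** *Suppose $V^s,\dots,V^{t-1}$ are admissible, where $s<t$. Then*
$$q_s\le\sqrt{\bar\Delta},\qquad J(V^s)\le P(V^s)+\tau\|\nabla J(V^s)\|^2,\tag{10}$$
$$P(V^{s+1})\le P(V^s)-\frac{\gamma_sq_s^2}{4\tau^2}+\frac{\gamma_s\alpha^2}2.\tag{11}$$
*If also $\sum_{k=s}^{t-1}\gamma_k\le2\tau$, then*
$$\|V^t-U^s\|\le30(q_s+\tau\alpha).\tag{12}$$

*Proof.* Taking $W=V^s$ in (9) gives $q_s^2\le2\tau\bar\Delta$. Lemma A.1 gives
$$J(V^s)-P(V^s)\le\|\nabla J(V^s)\|q_s-\tfrac12(\tau^{-1}-\nu)q_s^2.$$
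Maximizing over $q_s$ proves (10).

Next use (5) with $U=U^s$ and (9) with $W=V^{s+1}$. Since $2\nu=1/(2\tau)$ and $\gamma_s/\tau\le1/2$,
$$\|V^{s+1}-U^s\|^2\le\Big(1-\frac{\gamma_s}{2\tau}\Big)q_s^2+\gamma_s\tau\alpha^2.$$
Using $U^s$ as a candidate in $P(V^{s+1})$ proves (11).

Finally, let $D_k=\|V^k-U^s\|^2$, $x=\gamma_k/\tau\le1/25$, and $H=q_s^2+\tau^2\alpha^2$. Since $\|V^{k+1}-V^s\|^2\le2D_{k+1}+2q_s^2$, inequalities (5) and (9) give
$$(1-2x)D_{k+1}\le(1+x/2)D_k+xH.$$
Thus $D_{k+1}+H\le(1+3x)(D_k+H)$. It follows that $D_t\le2e^6H$, which implies (12). ∎

### B.3 Factor-Norm Control and Convergence Rate

*Proof of Theorem 4.1.* Let $\bar q_j$ be the least $q_t$ over the rounds of epoch $j$. Steps 1 and 2 apply to any initial part of the run whose rounds start at admissible points.

**Step 1: count the epochs.** If $\bar q_j>2\tau\alpha$, then by (11) epoch $j$ decreases $P$ by at least
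$$\frac{\bar q_j^2}{8\tau}\ge\frac{\alpha\bar q_j}4\ge\frac{\tau\alpha^2}2.$$
Let $j_*$ be the first epoch with $\bar q_j\le2\tau\alpha$, with $j_*=\infty$ if there is none. There are at most $2\Delta_0/(\tau\alpha^2)$ completed epochs before $j_*$. Their values $\bar q_j+\tau\alpha$ sum to at most $6\Delta_0/\alpha$.

By (12), any two iterates of epoch $j+1$, including its endpoints, are within $60(\bar q_j+\tau\alpha)$ of each other. For $j=j_*$ this is at most $b$. So the stepsize drops no later than the end of epoch $j_*+1$.

**Step 2: verify admissibility.** The first epoch moves the iterate by at most $60(q_0+\tau\alpha)$. Add the movement bounds from Step 1, using (10) for $q_0$, $\bar q_{j_*}$, and $\bar q_{j_*+1}$. Every iterate produced so far has norm at most
$$\|V^0\|+360\Delta_0/\alpha+180\big(\sqrt{\bar\Delta}+1\big)\le R.$$

Completed epochs before $j_*$ decrease $P$. There are at most three other epochs, complete or partial, and each increases $P$ by at most $\tau\alpha^2/2$. Hence $P(V^t)\le F_\star+\Delta_0+1$. By (6) and (8), $J$ can increase in round $t$ only if $\|\nabla J(V^t)\|\le1$. In that case (6) and (10) give
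$$J(V^{t+1})\le P(V^t)+\tau+\gamma_t/4\le F_\star+\bar\Delta.$$
By induction, every iterate is admissible.

**Step 3: use the stall.** Let $V^s$ start the epoch that triggers the drop. Write $U=U^s$ and $q=q_s$. Every iterate in this epoch is within $b$ of $V^s$. By (9), its objective value exceeds $J(U)$ by at least $(q^2-b^2)/(2\tau)$. If $q\ge b$, summing (5) over the epoch gives
$$(q-b)^2\le q^2+\tfrac12(q+b)^2-(q^2-b^2)+\tau^2\alpha^2\le\tfrac12(q+b)^2+2b^2.$$
Therefore $q\le7b$.

**Step 4: obtain a small gradient.** In this step $C$ denotes absolute constants. By (12), the whole final epoch lies within $C\tau\alpha$ of $U$. Summing (5) over its first half shows that some iterate produced in that half satisfies $J(V^k)\le J(U)+C\tau\alpha^2$. By (9), the last iterate has value at least $J(U)-C\tau\alpha^2$.

Sum (6) from $k$ to the end. The round stepsizes in this sum total at least $\tau/2$, so (8) gives
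$$\min_{t\ge k}\|\nabla J(V^t)\|^2\le C\alpha^2+\Lambda E(\gamma_{\rm lo})\le C_*^2\alpha^2=\epsilon^2$$
for an absolute $C_*$. The number of rounds is at most
$$\Big(\frac{2\Delta_0}{\tau\alpha^2}+2\Big)\frac\tau{\gamma_{\rm hi}}+\frac\tau{\gamma_{\rm lo}}=O\big(\epsilon^{-5}\tau^{-1/2}\big)=O\big(\epsilon^{-5}+\sqrt\rho\,\epsilon^{-6}\big).\qquad∎$$

## C Proof of the Matching Lower Bound

In Appendices C and D, $c$ and $C$ denote positive absolute constants, and $\epsilon$ is sufficiently small.

### C.1 Reductions

**Rescaling.** It suffices to construct losses with $L,\zeta,\Delta_0\le C$ and prove the claims for $\gamma_t\le\gamma_0$, with the gradient bound $\|\nabla J\|\ge c\epsilon$. Here $\gamma_0\le1/4$ is an absolute constant. Indeed, multiply the losses by $\lambda=\min\{1/C,\gamma_0/\Gamma\}$. The new instance is normalized and still $\rho$-weakly convex. Its run with stepsizes $\eta_t$ equals the old run with stepsizes $\lambda\eta_t$, and its gradients are multiplied by $\lambda$. Applying the construction with $2\epsilon/(c\lambda)$ in place of $\epsilon$ gives the stated theorems.

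**Symmetry.** Our losses depend only on the symmetric part of $X$, so their gradients are symmetric. The relation $B=A^\top=w$ is therefore preserved. With $j_\pm(w)=F_\pm(ww^\top)$ and $j=(j_++j_-)/2$, the local step and the stationarity measure are
$$w\leftarrow w-\tfrac\eta2\nabla j_\pm(w),\qquad\|\nabla J\|=\|\nabla j\|/\sqrt2.$$
Write $w=(v,z)$, where $z$ is the last coordinate. We will have $j_-(v,z)=j_+(v,-z)$. The two clients then follow $(v_e,z_e)$ and $(v_e,-z_e)$, and the server returns $(v_K,0)$. It suffices to follow client $+$.

**Logistic coupling.** Put $\ell(y)=\log(1+e^{-y})$ and $\sigma(y)=-\ell'(y)=1/(1+e^y)$. Then $|\ell'''|\le\ell''\le\sigma$.

**Lemma C.1.** *Let $z_0=0$. For $0\le k\le e$, suppose*
$$y_k=h_kz_k,\quad z_{k+1}=z_k+\tfrac\eta2\kappa_kh_k,\quad\tfrac1{4\epsilon}\le h_k\le\tfrac2\epsilon,\quad\tfrac12\sigma(y_k)\le\kappa_k\le2\sigma(y_k).$$
*Then $y_e\ge c\min\{1,e\eta/\epsilon^2\}$ and $\sum_{k=1}^e\eta\,\sigma(y_k)^2\le C\epsilon^2$.*

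*Proof.* The sequence $u_k=z_k/\epsilon$ increases, with $y_k\asymp u_k$ and $u_{k+1}-u_k\asymp\eta\epsilon^{-2}\sigma(y_k)$. If $u_e\le1$, all earlier $\sigma(y_k)$ are at least $c$. This proves the first claim.

Every increment is at most $Cu_1$, so $u_{k+1}\le Cu_k$ for $k\ge1$. Hence $\sigma(y_k)\le\exp(-cu_{k+1})$ for $k\ge1$, and
$$\sum_{k=1}^e\eta\,\sigma(y_k)^2\le C\epsilon^2\sum_{k=1}^e(u_{k+1}-u_k)\exp(-cu_{k+1})\le C\epsilon^2\int_0^\infty\exp(-cu)\,du.\qquad∎$$

### C.2 Hard Instance and Assumption Verification

We choose a small $\delta>0$, then a small $\beta\le1/40$, then a large $C_0\ge1$. All three are absolute. Until they are fixed, $c$ and $C$ do not depend on them. Set
$$\theta=\min\{\epsilon,\ C_0\epsilon^2/\sqrt\rho\},$$
with $\theta=\epsilon$ if $\rho=0$. Then $C_0\epsilon^2\le\theta\le\epsilon$ and $\epsilon^4/\theta^2\le\epsilon^2+\rho$.

**Coordinates.** For $X\in\mathbb R^{3\times3}$, put
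$$S=X_{11}+X_{22},\qquad Z=(X_{11}-X_{22},\,X_{12}+X_{21}),\qquad y=\tfrac12(X_{13}+X_{31}).$$
Write $Z=\|Z\|(\cos2\phi,\sin2\phi)$. If $X=ww^\top$ with $w=(v,z)$ and $v=a(\cos\phi,\sin\phi)$, then $S=\|Z\|=a^2$ and $y=v_1z$.

**Radial term.** Let $f(x)=x+(\epsilon\sqrt x-1)^2$ for $x\ge1$, and $f(x)=f(1)+\frac12f'(1)(x^2-1)$ for $0\le x\le1$. The Hessian of $f(\|Z\|)$ has radial eigenvalue $f''$ and tangential eigenvalue $f'/\|Z\|$. For $x>1$ we have $f'\in[1/2,2]$ and $f''=\epsilon/(2x^{3/2})$. So $f(\|Z\|)$ is convex, with a bounded Lipschitz gradient.

**Ripples.** Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals one on $\{\frac14\le\|Z\|\le4,\ 0.2\le\phi\le0.3\}$ and is supported in $\{\frac15\le\|Z\|\le5,\ 0.1\le\phi\le0.4\}$. Define
$$M(Z)=\chi(\epsilon^2Z)\sin(\phi/\theta),\qquad\psi(y)=\big(1-2\sigma(y)\big)\big(\theta+\sigma(y)^2\big).$$
Since $\psi$ is a polynomial in $\sigma$ with bounded coefficients, $|\psi|\le2$ and $|\psi'|,|\psi''|\le C\ell''$. Also,
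$$\psi(0)=0,\qquad c\min\{y,\theta\}\le\psi(y)\le\theta+\sigma(y)^2\quad(y\ge0).\tag{13}$$

**Client losses.** Fix a smooth, convex, nondecreasing $\omega$ that is the identity on $[-3,\infty)$ and constant on $(-\infty,-5]$. Set $F_\pm=\omega(H_\pm)$, where
$$H_\pm(X)=f(\|Z\|)-S-\beta\epsilon^2Z_2+\ell(\pm y)-\delta M(Z)\psi(\pm y).$$

**Lemma C.2.** *For small $\delta$, the losses $F_\pm$ are $\rho$-weakly convex and satisfy Assumptions 3.1–3.3 with $L,\zeta,\Delta_0\le C$.*

*Proof.* Let a direction $\dot X$ change $y$ by $u$ and $Z$ by $d$, with radial and tangential components $d_{\rm r},d_{\rm t}$. Differentiating in polar coordinates gives
$$|\nabla M\cdot d|^2+|\nabla^2M[d,d]|\le C\big(\epsilon^4d_{\rm r}^2+\epsilon^4\theta^{-2}d_{\rm t}^2\big).$$
By the bounds on $\psi$ and the AM–GM inequality, the second derivative of $M(Z)\psi(\pm y)$ along $\dot X$ has magnitude at most
$$C\big(\epsilon^4d_{\rm r}^2+(\epsilon^2+\rho)d_{\rm t}^2+\ell''(\pm y)u^2\big).$$
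It vanishes off the support of $M$. On that support $\|Z\|\asymp\epsilon^{-2}$, so the second derivative of $f(\|Z\|)+\ell(\pm y)$ is at least
$$c\big(\epsilon^4d_{\rm r}^2+\epsilon^2d_{\rm t}^2\big)+\ell''(\pm y)u^2.$$
The other terms of $H_\pm$ are linear, and $\|d\|^2\le2\|\dot X\|^2$. For small $\delta$, therefore, $\nabla^2H_\pm\succeq-\rho I$ almost everywhere. The same bounds show that $\nabla H_\pm$ is bounded and Lipschitz, with absolute constants.

These properties pass to $F_\pm$, because $\nabla^2F_\pm=\omega''\,\nabla H_\pm\otimes\nabla H_\pm+\omega'\,\nabla^2H_\pm$ and $0\le\omega'\le1$. Bounded gradients give bounded heterogeneity. Finally, $F_\pm\ge-5$ and $F_\pm(e_1e_1^\top)\le2$. ∎

### C.3 Exact Dynamics and Trajectory Invariants

At $X=ww^\top$ with $a\ge1$, the term $\|Z\|-S$ vanishes. Since $(x-1)^2-\beta x^2\ge-1$, we have $H_\pm\ge-2$ there, and $\omega$ acts as the identity. Thus
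$$j_+(v,z)=(\epsilon a-1)^2-\beta\epsilon^2a^2\sin2\phi+\ell(y)-\delta M\psi(y).$$
Put $\kappa=\sigma(y)+\delta M\psi'(y)$, which lies in $[\sigma(y)/2,2\sigma(y)]$ for small $\delta$. A local step is $z\leftarrow z+\frac\eta2\kappa v_1$ and $v\leftarrow v+\frac\eta2g$. The radial and tangential components of $g$ are
$$\begin{aligned}g_{\rm r}&=2\epsilon(1-\epsilon a)+2\beta\epsilon^2a\sin2\phi+\delta\psi(y)\,\partial_aM+\kappa z\cos\phi,\\ g_{\rm t}&=2\beta\epsilon^2a\cos2\phi+\delta\psi(y)\,a^{-1}\partial_\phi M-\kappa z\sin\phi.\end{aligned}\tag{14}$$
Here $|\partial_aM|\le C\epsilon$ and $|a^{-1}\partial_\phi M|\le C\epsilon/\theta$. While $0\le\phi\le0.3$, we have $z\ge0$ and
$$0\le\kappa z\le2y\sigma(y)/v_1\le0.8/a.$$

Let $t_*$ be the first server index with $\phi>0.29$, possibly infinite. Call a round *early* if it starts with $\epsilon a<1/2$, and *late* otherwise.

**Lemma C.3.** *The following hold at all local iterates of the rounds $t<t_*$. In early rounds, $a$ increases and $0\le\phi<0.1$. In late rounds, $1/2\le\epsilon a\le2$ and $0\le\phi\le0.3$. The total variation of $\phi$ in a late round is at most $C\epsilon^2$.*

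*Proof.* We use induction on local steps, noting that aggregation leaves $v$ unchanged. If $0\le\phi<0.1$, the ripple is absent, and the new value of $v_2$ is at least $(1-\eta\epsilon^2)v_2+\eta\beta\epsilon^2v_1\ge0$. Such a step cannot make $\phi$ negative.

**Step 1: early rounds.** While $1\le a\le3/(4\epsilon)$ and $0\le\phi<0.1$, equation (14) gives $\|g\|\le C$, $g_{\rm r}\ge\epsilon/2$, and $g_{\rm t}\le2\beta\epsilon^2a$. Each step increases $a$ by at least $\eta\epsilon/4$ and increases $\phi$ by at most $\eta\beta\epsilon^2$. An early round moves $v$ by at most $C$, so it keeps $\epsilon a\le3/4$. Hence $\phi\le4\beta\epsilon a\le3\beta<0.1$ until the first late round.

**Step 2: movement in late rounds.** Suppose the stated ranges hold through local step $e$. Lemma C.1 applies with $h_k$ equal to $v_1$ at step $k$. With (13), it gives
$$\sum_{k\le e}\eta\,\psi(y_k)\le\gamma\theta+C\epsilon^2\le C\theta.$$
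Since $\|g\|\le C\epsilon+C\delta\epsilon\psi(y)/\theta$, we obtain $\sum_{k\le e}\eta\|g_k\|\le C\epsilon$. So $\phi$ varies by at most $C\epsilon^2$ through step $e+1$, and it remains in $[0,0.3]$.

**Step 3: the radius in late rounds.** If $\epsilon a\le3/4$, then $g_{\rm r}\ge\epsilon/2-C\delta\epsilon>0$, so $a$ increases. If $3/2\le\epsilon a\le2$, then
$$g_{\rm r}\le(-1+0.1+C\delta+0.54)\epsilon\le-\epsilon/3.$$
In this case use $\eta\|g\|\le C\epsilon$ and $\|g\|\le C(\epsilon+\delta/\epsilon)$. The change in $a^2$ is
$$\eta ag_{\rm r}+\tfrac14\eta^2\|g\|^2\le\eta\big(-\tfrac12+C\epsilon^2+C\delta\big)<0.$$
Steps have length at most $C\epsilon$, so $\epsilon a$ cannot leave $[1/2,2]$. In particular, every round after a late round is late. ∎

### C.4 Per-Round Progress in Slow Intervals

Choose $C_0$ so that $\phi/\theta$ varies by at most $0.1$ in each late round. Define
$$\mathcal S=\{\phi\in[0.21,0.29]:\cos(\phi/\theta)\le-\tfrac12\},\qquad\Phi(\phi)=|\mathcal S\cap[0,\phi]|.$$
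For small $\epsilon$, the length of $\mathcal S$ is at least $0.02$.

**Lemma C.4.** *Every round $t<t_*$ increases $\Phi$ by at most $C\epsilon^4\theta$.*

*Proof.* Consider a round that increases $\Phi$. It is late, and the interval between its initial and final angles meets $\mathcal S$. All its local iterates therefore have $\chi=1$ and $\cos(\phi/\theta)\le-0.4$. By (14),
$$g_{\rm t}\le4\beta\epsilon-0.2\,\delta\epsilon\,\psi(y)/\theta.$$
A step changes $\phi$ by $\arctan\big(\eta g_{\rm t}/(2a+\eta g_{\rm r})\big)$. This equals $\eta\epsilon g_{\rm t}$ times a number in $[c,C]$.

Since $K\ge2$, at least $K/3$ of the indices $e<K$ satisfy $e\ge K/2$. For these, Lemma C.1 and (13) give $\psi(y_e)\ge c\min\{\theta,\gamma/\epsilon^2\}$. The change in angle over the round is thus at most
$$\gamma\epsilon^2\Big(C\beta-c\delta\min\Big\{1,\frac\gamma{\epsilon^2\theta}\Big\}\Big).$$
Take $\beta<c\delta/C$. The change is positive, so $\gamma<\epsilon^2\theta$. The change is then at most $C\epsilon^4\theta$, and $\Phi$ is 1-Lipschitz. ∎

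### C.5 Communication-Round Lower Bound

*Proof of Theorem 4.2.* Initially $\Phi=0$, and $\Phi\ge0.02$ at $t_*$ if $t_*$ is finite. Lemma C.4 gives
$$t_*\ge\frac c{\epsilon^4\theta}\ge c\big(\epsilon^{-5}+\sqrt\rho\,\epsilon^{-6}\big).$$
At each server iterate $t<t_*$ we have $z=0$ and $\psi(0)=0$. Both clients then have the same $v$-gradient $-g$. By (14), $g_{\rm r}\ge\epsilon$ if $\epsilon a\le1/2$, and $g_{\rm t}\ge\beta\epsilon\cos0.6$ otherwise. Hence $\|\nabla J(V^t)\|\ge\beta\epsilon/2$. The rescaling in Section C.1 completes the proof. ∎

## D Proofs for Constant Stepsizes and Exact Aggregation

*Proof of Theorem 4.3.* **Step 1: construct the instance.** For $X\in\mathbb R^{2\times2}$, put $x=X_{11}$ and $y=(X_{12}+X_{21})/2$, and let $x_*=1/(4\epsilon^2)$. Let $f_0(x)=(\epsilon\sqrt x-1)^2$ for $x\ge1$, extended to $x<1$ by its tangent line. Let $W$ vanish on $(-\infty,0]$ and satisfy $W'(u)=\min\{u,1\}$ for $u\ge0$. Define
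$$F_\pm(X)=f_0(x)+\ell(\pm y)+W\big(x-x_*+\tfrac14\tanh(\pm y/2)\big).$$
Since $\tanh(y/2)=1+2\ell'(y)$ and $0\le W'\le1$, the Hessian of the last term in $(x,y)$ is at least $\operatorname{diag}(0,-\frac12\ell''(\pm y))$. So $F_\pm$ is convex. It is nonnegative, has a bounded Lipschitz gradient, and is at most $2$ at the initialization.

**Step 2: bound forward progress.** Write $w=(a,z)$, so that $x=a^2$ and $y=az$. A local step is
$$z\leftarrow z+\tfrac\eta2\kappa a,\qquad a\leftarrow a+\eta\big[\epsilon(1-\epsilon a)+\tfrac12\kappa z-aW'\big],$$
where $\kappa=\sigma(y)-\frac12W'\ell''(y)\in[\sigma(y)/2,\sigma(y)]$. For $1\le a\le1/\epsilon$, the change in $a$ is at most $\eta(2/a-aW')$. In particular, $x$ increases by at most $8\eta$ per step.

In this range, $a$ can decrease only if $x\ge x_*-1/4$, and then it is multiplied by at least $1-\eta$. So in all rounds before the server first exceeds $x_*$, we have $1\le a\le1/\epsilon$. Once $a\ge1/(4\epsilon)$, this inequality persists.

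At a server iterate with $x\le x_*$, we have $W'=0$ and $|\partial_aj|=2\epsilon(1-\epsilon a)\ge\epsilon$. If all $\gamma_t\le C\epsilon^4$, exceeding $x_*$ takes at least $(x_*-1)/(8C\epsilon^4)\ge c\epsilon^{-6}$ rounds. This proves the second claim.

**Step 3: larger stepsizes never cross $x_*$.** Consider a round with $C\epsilon^4\le\gamma\le\gamma_0$ that starts at $x\le x_*$. If it starts with $a<1/(4\epsilon)$, it ends below $x_*$. Otherwise Lemma C.1 gives
$$\tfrac14\tanh(y_e/2)\ge\mu:=c\min\{1,\gamma/\epsilon^2\}\qquad(e\ge K/2).$$
For large $C$, small $\gamma_0$, and small $\epsilon$, we have $\mu\ge576\epsilon^2$ and $\mu\ge16\gamma$.

Fix $e\ge K/2$. If $x_e\ge x_*-\mu/2$, then $W'\ge\mu/2$, so
$$x_{e+1}-x_e\le\eta(2-a_e^2\mu/2)\le-16\eta.$$
Otherwise $x_{e+1}\le x_*-\mu/2+8\eta\le x_*$. In both cases $x_{e+1}\le\max\{x_e-16\eta,\,x_*\}$.

The first $\lceil K/2\rceil$ steps add at most $8\eta\lceil K/2\rceil\le16\eta\lfloor K/2\rfloor$ to $x$. The remaining $\lfloor K/2\rfloor$ steps therefore give $x_K\le x_*$. The server never exceeds $x_*$, which proves the first claim after rescaling. ∎

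*Proof of Corollary 4.4.* In both instances, the clients return $(v,z)$ and $(v,-z)$. Their mean product is $\operatorname{diag}(vv^\top,z^2)$. FedEx-LoRA thus changes only the last diagonal entry of the frozen weights, on which neither loss depends.

Within a round, $\|v_e\|\le4\|v_K\|$ by the invariants above, and $\kappa\le1$. Hence $|z_K|\le\frac\gamma2\max_e\|v_e\|\le\|v_K\|/2$. The best rank-one approximation is therefore $\operatorname{diag}(vv^\top,0)$, whose balanced factors are $(v,0)$ up to a common sign. Both rules produce the same gradient norms as factor averaging. ∎

## E Proof of the Accelerated Guarantee

*Proof of Theorem 5.1.* For $0<\alpha\le1$, set
$$G=\sqrt{2L\Delta_0},\qquad R=\|V^0\|+\frac{1+4\Delta_0}\alpha,\qquad\tau=\frac1{2(1+G+L\Delta_0+\rho R^2)}.$$
Constants in this proof depend on $L,\Delta_0,\|V^0\|$.

**Step 1: outer descent.** Suppose $J(V)\le J(V^0)$ and $Q_V(D)\le Q_V(0)$, and put $Y=X_V+\mathcal L_VD$. Then $F(Y)\le J(V)-\|D\|^2/(2\tau)$. Hence $\|D\|^2\le\Delta_0$, and $\|\nabla F(Y)\|\le G$ by (1). Since $X_{V+D}=Y+X_D$,
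$$J(V+D)\le F(Y)+\tfrac G2\|D\|^2+\tfrac L8\|D\|^4\le J(V)-\frac{\|D\|^2}{4\tau}.$$
Each nonfinal step decreases $J$ by at least $\alpha\|D\|/4\ge\tau\alpha^2/4$. There are at most $4\Delta_0/(\tau\alpha^2)$ such steps, of total length at most $4\Delta_0/\alpha$. Thus every outer step starts with $\|V\|\le R$.

**Step 2: inner cost.** We have $\|\mathcal L_VD\|\le R\|D\|$. So $Q_V$ is strongly convex with modulus $\mu=1/(2\tau)$ and smooth with constant $\Lambda=\tau^{-1}+LR^2=O(R^2)$. Nesterov's method started at zero satisfies
$$Q_V(D_k)-\min Q_V\le2\big(1-\sqrt{\mu/\Lambda}\big)^k\big(Q_V(0)-\min Q_V\big)$$
(Nesterov, 2004, Section 2.2), and the initial gap is at most $\Delta_0$.

If $\|\nabla Q_V(0)\|\le\alpha$, take $D=0$. Otherwise the initial gap exceeds $\alpha^2/(2\Lambda)$, and any $D$ with gap at most $\alpha^2/(2\Lambda)$ meets both requirements. Finding one takes $O(R\sqrt\tau\log(2/\alpha))$ rounds.

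**Step 3: stationarity.** At the final step $\|D\|\le\tau\alpha$, so $\|\mathcal L_V^*\nabla F(Y)\|\le\alpha+\|D\|/\tau\le2\alpha$. Since $\nabla J(V+D)=\mathcal L_{V+D}^*\nabla F(Y+X_D)$,
$$\|\nabla J(V+D)\|\le2\alpha+G\|D\|+\tfrac L2(R+\|D\|)\|D\|^2\le C\alpha,$$
where we used $R\alpha=O(1)$. Choose $\alpha=\epsilon/C$. The total number of rounds is
$$O\Big(\frac{R}{\alpha^2\sqrt\tau}\log\frac2\alpha\Big)=O\Big(\big(\epsilon^{-3}+\sqrt\rho\,\epsilon^{-4}\big)\log\frac1\epsilon\Big).\qquad∎$$
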